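# The Price of Compressing Layer by Layer: Exact Limits of the Greedy Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information Bottleneck (IB) account of deep learning holds that each layer compresses the one before it, and that the layers end up near the IB curve. We determine how much of the second statement follows from the first when every layer is an exactly optimal compression of its predecessor. For finite alphabets, every label distribution and every depth $K$, we find the exact worst-case fraction of the optimal label information that reaches the last layer. For two balanced classes this fraction is $1/K$. For $C\to\infty$ balanced classes it is asymptotic to $\log\log C/\log C$ at depth two, and to $2/(K\log C)$ at depths $K>\log C$.

The extremal tasks have at most $K+1$ inputs, and their loss occurs near the origin of the information plane. A second construction, with a large label alphabet, shows a loss at full scale. There, $K$ optimal steps of equal size keep an $O(1/(\varepsilon^2K))$ fraction of $I(X;Y)$, while a single step to the same complexity keeps a $1-\varepsilon$ fraction.

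## Introduction

A deep network turns its input $X$ into a sequence of representations $T_1,\dots,T_K$. The IB framework (Tishby et al., 1999) scores each of them by its complexity $I(X;T_k)$ and its label information $I(T_k;Y)$. The best possible trade-off between the two is the IB curve. Tishby and Zaslavsky (2015) proposed that every layer should solve such a trade-off for its own input.

The thesis of Shwartz-Ziv (2022) develops this proposal in two directions. Chapter 2 reports that trained layers lie close to the IB curve. Chapter 3 argues that depth saves time, because a layer has to compress only the already compressed layer below it. Dividing the total compression into $K$ similar steps is predicted to give a speed-up of $K^{1/\alpha}$, where $\alpha$ is a diffusion exponent.

This comparison of running times leaves open whether $K$ small compressions arrive where one large compression would. We ask three questions. (a) If every step is optimal, how far below the curve can the last layer be? (b) How does the answer depend on the depth and on the labels? (c) Can the steps lose nearly all of the label information when a single step would keep nearly all of it?

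Numerical work on small examples found the cost of multi-stage processing to be mild (Charvin et al., 2023). To our knowledge, neither an unbounded multiplicative loss nor a matching guarantee was known for this layer-wise scheme.

### Contributions of this work

All results concern finite alphabets and unrestricted stochastic encoders.

- We find the exact worst-case efficiency of $K$ optimal steps, for every label distribution (Theorem 1). It is the value of a shortest-path problem for the Kullback–Leibler (KL) divergence.
- We evaluate it exactly for two balanced classes, and asymptotically, uniformly in $K$, as the smallest class probability tends to zero (Theorem 2). For each fixed label distribution it has order $1/K$.
- We construct tasks with many labels on which deterministic, equally sized, optimal steps lose almost all of $I(X;Y)$, although one step would keep almost all of it (Theorem 3).

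## Background

### Preliminaries and Notations

All variables take finitely many values, and logarithms are natural. A *task* is a joint distribution $p(x,y)$. Its label distribution $\pi$ has at least two values, all of positive probability. We write $D[P\|Q]$ for the KL divergence.

A *representation* is a variable $S$ such that $Y-X-S$ is a Markov chain. A *successor* of $S$ is a variable $T$ such that $Y-X-S-T$ is one. The curve that remains available after $S$ is

$$F_S(R)=\max\{I(T;Y):\ T\text{ is a successor of }S,\ I(X;T)\le R\}.$$

The IB curve is $F=F_X$. Both information values are averages of continuous functions of the posterior $p(s|t)$. Hence the attainable pairs form a compact convex set, as in Witsenhausen and Wyner (1975). In particular the maximum exists, and $F_S$ is concave and non-decreasing with $F_S(0)=0$.

### Layer-Wise Optimal Chains

**Definition.** Put $T_0=X$. A Markov chain $Y-X-T_1-\dots-T_K$ is *layer-wise optimal* if

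$$I(T_k;Y)=F_{T_{k-1}}\big(I(X;T_k)\big),\qquad k=1,\dots,K.$$

Its *efficiency* is $I(T_K;Y)/F(I(X;T_K))$, whenever the denominator is positive.

For example, a chain is layer-wise optimal if each $T_k$ is a global minimizer of $I(X;T)-\beta_kI(T;Y)$ among the successors of $T_{k-1}$, with $\beta_k>0$. The first layer of any layer-wise optimal chain lies on the IB curve.

## The Layer-Wise Information Bottleneck Limit

The KL divergence has no triangle inequality, so a path of several steps can cost less than a single jump. For distributions on the labels, define

$$D_K[P\|\pi]=\inf_{P_0=P,\ P_1,\dots,P_{K-1},\ P_K=\pi}\ \sum_{k=1}^K D[P_{k-1}\|P_k],
\qquad
\rho_K(\pi)=\inf_{P\ne\pi}\frac{D_K[P\|\pi]}{D[P\|\pi]}.$$

The number $\rho_K(\pi)$ involves neither an input variable nor an encoder. It is nevertheless exactly the worst-case efficiency.

**Theorem 1 (Layer-wise limit).** *Fix $\pi$ and $K\ge1$.*

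*(i) For every task with label distribution $\pi$, every layer-wise optimal chain of depth $K$ satisfies*

$$I(T_K;Y)\ \ge\ \rho_K(\pi)\,F\big(I(X;T_K)\big).$$

*(ii) For every $\varepsilon>0$, some task with label distribution $\pi$, at most $K+1$ input values and all $p(y|x)>0$ has a layer-wise optimal chain of depth $K$ with efficiency at most $\rho_K(\pi)+\varepsilon$.*

The two parts are proved in Appendices A and B.

For (i), we take a competing representation and imitate it from each layer in turn. Optimality of a layer limits the KL divergence between two consecutive imitations. These divergences add up to at most $I(T_K;Y)$.

For (ii), we turn a path $P_0,\dots,P_K$ into a ladder of inputs. Input $j$ has label distribution $P_j$, or nearly so, and is much rarer than input $j+1$. Under a small complexity budget, input $0$ is well worth remembering. The first layer, however, can afford to recognize input $1$. Separating $0$ from $1$ is then not worth its cost, so the layer merges them. The second layer merges the result with input $2$, and so on. The proof holds for every choice of optimizers at the prescribed trade-off parameters, so it does not rely on tie-breaking.

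## The Effect of Depth and of the Number of Classes

Let $\Lambda=\log(1/\min_y\pi(y))$. Let $\psi_j$ be the $j$-fold iterate of $\psi(x)=\log(1+x)$, with $\psi_0(x)=x$.

**Theorem 2 (Value of the limit).**

*(i) For all $\pi$ and $K$,*

$$\frac{2}{K(2+\Lambda)}\le\rho_K(\pi)\le\frac1K .$$

*(ii) For two balanced classes, $\rho_K(\pi)=1/K$.*

*(iii) As $\Lambda\to\infty$, uniformly in $K$ and $\pi$,*

$$\rho_K(\pi)=(1+o(1))\,\frac{\psi_{K-1}(\Lambda)}{\Lambda}.$$

The proof is given in Appendix C. For $C$ balanced classes, Theorems 1 and 2 give the following values.

| Classes | Depth | Worst-case efficiency |
|---|---|---|
| $C=2$ | any $K$ | exactly $1/K$ |
| $C\to\infty$ | $K=2$ | $\sim\log\log C/\log C$ |
| $C\to\infty$ | $K=3$ | $\sim\log\log\log C/\log C$ |
| $C\to\infty$ | $K>\log C$ | $\sim 2/(K\log C)$ |

The case $K=2$ already limits what can be inferred from a position on the information plane. A layer can lie exactly on the IB curve while all of its sufficiently compressed successors lie far below it. With three inputs and two balanced classes, these successors can be held arbitrarily close to half of the curve. With three inputs and many classes, they can be held to an arbitrarily small fraction of it.

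## The Informational Cost of the Hidden Layers

The ladder has steps of very different sizes, and the information it loses is a small part of $I(X;Y)$. The speed-up argument of Shwartz-Ziv (2022) concerns steps of similar size. If the label alphabet may be large, neither feature of the ladder is needed.

**Theorem 3 (Equal steps).** *For every $\varepsilon\in(0,1)$ there are arbitrarily large $K$ with the following property. There is a task, whose alphabets depend on $K$ and $\varepsilon$, with a layer-wise optimal chain of depth $K$ such that:*

*(i) $X$ is a uniformly distributed vector, and every layer deletes the same number of coordinates from the previous one;*

*(ii) $F(I(X;T_K))\ge(1-\varepsilon)\,I(X;Y)$;*

*(iii) $I(T_K;Y)\le\dfrac{256}{\varepsilon^2K}\,I(X;Y)$.*

The proof is given in Appendix D. The input contains several messages and a long sequence of random maps. The label reveals the message selected by composing the maps at a random starting point. The composition is nearly constant, so a single encoder can predict the selected message and store only that one. Each map, however, has low value per nat when its turn comes to be discarded. The layers remove the maps one at a time and are left with no way to tell which message matters.

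The Markov structure is not the cause of this loss. By (ii), one representation fits the complexity budget of every layer and is within a factor $1-\varepsilon$ of the curve at all of these budgets. The loss comes from optimizing each layer without regard to the later ones.

## Related Work

**Successive refinement.** Equitz and Cover (1991) characterized when nested descriptions can all be optimal. Lastras and Berger (2001) bounded the rate loss for squared error. IB versions were studied by Tian and Chen (2008) and by Yang et al. (2017), whose counterexample uses different labels at different layers. In these problems the layers are designed jointly.

**Successive coarsening.** The closest setting is that of Charvin et al. (2022), who studied successive coarsening of the IB through characterizations and low-dimensional experiments. Charvin et al. (2023) proved refinability for special sources and measured its failure numerically. An inactive paragraph in the source file of Shwartz-Ziv (2022) also describes the sequential scheme and notes that it lies below the IB curve. Theorem 1 gives the exact worst-case ratio. Losses from myopic choices are familiar in other settings, including reverse greedy clustering (Chrobak et al., 2006) and locally supervised training (Wang et al., 2021).

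**Compressing a fixed representation.** Hirche and Winter (2026) and Tavakoli and Bose (2026) bound the additive change in the IB curve caused by a nearly sufficient preprocessing of $X$. Redrawing a competitor from a fixed representation, and comparing the two joint laws in KL divergence, appears in the coupling lemma of Tavakoli and Bose. Appendix A uses this device at every layer. Optimality then makes the errors telescope, which yields a sharp multiplicative bound.

**Borrowed tools.** The optimality inequality in Appendix A is a conditional form of the strong data processing inequality studied by Anantharam et al. (2013). Sums of divergences along a path occur in step processes in thermodynamics (Nulton et al., 1985) and in annealed importance sampling (Grosse et al., 2013). Appendix D combines Wright–Fisher coalescence (Kingman, 1982), additive secret sharing and Shearer's inequality (Chung et al., 1986).

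## Discussion and Conclusions

Layer-wise optimality guarantees a fraction $\rho_K(\pi)$ of the IB curve, and no larger fraction. For two balanced classes, dividing the compression among $K$ layers can cost a factor of $K$ in label information, and this is the most it can cost. An argument that deep layers approach the curve therefore needs more than good compression in each layer. It must use a property of the task, or the fact that early layers are trained to serve later ones.

These are worst-case statements about ideal encoders. They make no claim about stochastic gradient descent, and they do not contradict the experiments of Shwartz-Ziv (2022). We also leave one question open. When $F(I(X;T_K))$ is close to $I(X;Y)$ and the label alphabet is unrestricted, we do not know whether the efficiency can be of smaller order than the $1/K$ of Theorem 3.

## Appendix A - Proof of Theorem 1(i)

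Write $R_k=I(X;T_k)$, so that $R_1\ge\dots\ge R_K$. We may assume $R_K>0$.

**Multipliers.** Let $s_k\ge0$ be the left derivative of $F_{T_{k-1}}$ at $R_k$. By concavity, every successor $T$ of $T_{k-1}$ satisfies

$$I(T;Y)-s_kI(X;T)\le I(T_k;Y)-s_kR_k. \tag{1}$$

We have $F_{T_k}\le F_{T_{k-1}}$, with equality at $R_k$. The left derivative of $F_{T_k}$ at $R_k$ is therefore at least $s_k$. By concavity the same holds at $R_{k+1}$. Hence $s_1\le\dots\le s_K=:s$.

**Imitating a competitor.** Let $W$ attain $F(R_K)$. Generate it from $X$ with randomness independent of the chain and of $Y$. For $0\le k<K$, generate $V_k$ from $T_k$ through the kernel $p(w|t_k)$, again with fresh randomness. Let $Q_k$ be the law of $(V_k,Y)$, and put $Q_K(w,y)=p(w)\pi(y)$. Then $Q_0$ is the law of $(W,Y)$, and every $Q_k$ has first marginal $p(w)$.

Let $1\le k<K$ and write $V=V_{k-1}$. The triples $(V,T_{k-1},T_k)$ and $(W,T_{k-1},T_k)$ have the same law. Applying (1) to the successor $(T_k,V)$ gives

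$$I(V;Y|T_k)\le s_kI(V;X|T_k)\le s\,I(V;T_{k-1}|T_k)=s\big(I(W;T_{k-1})-I(W;T_k)\big).$$

The left side equals $D[p(v,y,t_k)\,\|\,p(t_k)p(v|t_k)p(y|t_k)]$. Summing out $t_k$ turns the two arguments into $Q_{k-1}$ and $Q_k$. By data processing,

$$D[Q_{k-1}\|Q_k]\le s\big(I(W;T_{k-1})-I(W;T_k)\big). \tag{2}$$

For the last step, apply (1) with $k=K$ to $V_{K-1}$ itself. Since $I(X;V_{K-1})\le I(T_{K-1};V_{K-1})=I(W;T_{K-1})$,

$$D[Q_{K-1}\|Q_K]=I(V_{K-1};Y)\le I(T_K;Y)+s\big(I(W;T_{K-1})-R_K\big). \tag{3}$$

Add (2) and (3), and use $I(W;X)\le R_K$. This gives

$$I(T_K;Y)\ge\sum_{k=1}^KD[Q_{k-1}\|Q_k]=\sum_wp(w)\sum_{k=1}^KD\big[Q_{k-1}(\cdot|w)\,\|\,Q_k(\cdot|w)\big].$$

The inner sum follows a path from $p(y|w)$ to $\pi$, so it is at least $\rho_K(\pi)D[p(y|w)\|\pi]$. Averaging over $w$ gives $I(T_K;Y)\ge\rho_K(\pi)I(W;Y)$. ∎

**Remark.** Tishby and Zaslavsky (2015) charge a layer $I(T_{k-1};T_k)$ and let $\beta$ decrease with depth. Suppose each $T_k$ maximizes $I(T;Y)-s_kI(T_{k-1};T)$, with $0\le s_1\le\dots\le s_K$. The same two comparisons give (2) and (3), because $I(T_{K-1};T_K)\ge R_K$. So the guarantee covers their scheme as well.

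## Appendix B - Proof of Theorem 1(ii)

### The path

Take a path $P_0,\dots,P_K=\pi$ with $P_0\ne\pi$. Put $d_j=D[P_j\|P_{j+1}]$ and $\Sigma=\sum_{j<K}d_j$. Choose the path so that $\Sigma/D[P_0\|\pi]$ is as close to $\rho_K(\pi)$ as we wish. We make two reductions.

First, mix every $P_j$ with the same small multiple of $\pi$. By joint convexity no $d_j$ increases, and $D[P_0\|\pi]$ changes arbitrarily little. So we may assume that all $P_j$ have full support.

Second, consider the subsequences that keep both endpoints. Among those of least total cost, pass to a shortest one. Its points are distinct, and

$$D[P_j\|P_i]\ge d_j+\dots+d_{i-1}\qquad(j<i). \tag{4}$$

A layer-wise optimal chain can be lengthened by repeating its last layer, so we may still call the length $K$.

It now suffices to construct, for any $\varepsilon>0$, a chain of efficiency at most $(1+2\varepsilon)\Sigma/D[P_0\|\pi]$.

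### The task and the layers

Fix constants

$$1=c_0<\sigma_1<c_1<\dots<\sigma_{K-1}<c_{K-1}\le1+\varepsilon.$$

For a large parameter $n$, put

$$a_j=d_j/c_j,\qquad \mu_j=e^{-n(a_j+\dots+a_{K-1})}\quad(j<K),\qquad\mu_K=1,\qquad\bar\mu=\sum_{j<K}\mu_j.$$

The input takes values in $\{0,\dots,K\}$. Input $j<K$ has probability $\mu_j$ and label distribution $P_j$. Input $K$ has probability $1-\bar\mu$ and label distribution

$$\frac{\pi-\sum_{j<K}\mu_jP_j}{1-\bar\mu}=\pi+O(\bar\mu).$$

For large $n$ this is a task with all $p(y|x)>0$, and its label distribution is exactly $\pi$.

For $1\le k<K$, let $T_k$ be any maximizer of

$$I(T;Y)-\frac{\sigma_k}{n}I(X;T) \tag{5}$$

among the successors of $T_{k-1}$. Below, $n\to\infty$. Error terms are uniform over the choice of maximizers and over their values of positive probability.

**Lemma.** *For $0\le k<K$ and large $n$, every value $t$ of $T_k$ has a type $j\in\{k,\dots,K\}$ such that $\Pr(X=j\mid T_k=t)=1-o(1)$. The type $J_k$ of $T_k$ satisfies $\Pr(J_k=j)=(1+o(1))\mu_j$ for all $j\ge k$.*

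*Proof.* The case $k=0$ is immediate. Assume the lemma for $k-1$.

Let $E$ be a function of $T_{k-1}$. Splitting a single value $t$ of $T_k$ according to $E$ cannot increase (5). Hence

$$I(E;Y\mid T_k=t)\le\frac{\sigma_k}{n}H(E\mid T_k=t). \tag{6}$$

Given $T_k=t$ and $J_{k-1}=j$, the law of $(X,Y)$ is a mixture of its laws given values of $T_{k-1}$ of type $j$. Under this conditioning, therefore, $X=j$ with probability $1-o(1)$, and the label distribution is $p(y|t,j)=P_j+o(1)$.

*Step 1: every value has a type.* Taking $E=J_{k-1}$ in (6) gives

$$\sum_jp(j|t)\,D[p(y|t,j)\,\|\,p(y|t)]=O(1/n).$$

The $P_j$ are fixed and distinct. By Pinsker's inequality, all but at most one of these divergences are bounded below by a positive constant. So one index $j\ge k-1$ has $p(j|t)=1-O(1/n)$, and we take it as the type of $t$. Then $\Pr(X=j\mid T_k=t)=1-o(1)$ and $p(y|t)=P_j+o(1)$. It follows that

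$$\Pr(J_k=j)\le(1+o(1))\mu_j. \tag{7}$$

*Step 2: the types $j\ge k$ survive.* Fix $j\ge k$ and let $m_i=\Pr(J_{k-1}=j,\ J_k=i)$. For $i<j$, (7) gives $m_i=o(\mu_j)$.

Let $i>j$. Suppose that $m_i\ge\delta\mu_j$ for a fixed $\delta>0$ and arbitrarily large $n$. Apply (6) with $E=\mathbf 1\{J_{k-1}=j\}$, multiply by $p(t)$, and sum over the values $t$ of type $i$. Keeping only the terms with $E=1$, the left side is at least $m_i(D[P_j\|P_i]-o(1))$.

The binary entropy is concave and is at most $x\log(e/x)$. So the right side is at most

$$\frac{\sigma_k}{n}\,m_i\log\frac{e\Pr(J_k=i)}{m_i}\le m_i\big(\sigma_k(a_j+\dots+a_{i-1})+o(1)\big).$$

Since $\sigma_ka_l<d_l$ for every $l\ge k$, this contradicts (4). Thus $m_i=o(\mu_j)$ for all $i\ne j$. Together with the induction hypothesis and (7), this gives $\Pr(J_k=j)=(1+o(1))\mu_j$.

*Step 3: type $k-1$ disappears completely.* Suppose a value $t$ has type $k-1$. Let $B$ be the set of values of type $k$. Define $T'$ to equal $T_k$, except that $t$ is replaced by an independent draw from $p(b|B)$. This is a successor of $T_{k-1}$.

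The loss of label information is $\mathbb E\,D[p(y|T_k)\|p(y|T')]$. It can only grow if we replace each decoder $p(y|T'=b)$ by $p(y|T_k=b)$. Therefore

$$I(T_k;Y)-I(T';Y)\le p(t)\big(d_{k-1}+o(1)\big).$$

The saving in complexity is $\mathbb E\,D[p(x|T_k)\|p(x|T')]$. Keep only the terms with $T_k=t$. Since $\Pr(T'=b\mid T'\in B)=p(b|B)$, convexity gives

$$I(X;T_k)-I(X;T')\ge p(t)\,D\big[p(x|T_k=t)\,\|\,p(x|T'\in B)\big].$$

The event $X=k-1$ has probability $1-o(1)$ under the first law. Under the second, its probability is at most $\mu_{k-1}/\Pr(J_k=k)=(1+o(1))e^{-na_{k-1}}$, by Step 2. The divergence is therefore at least $(1-o(1))na_{k-1}$.

So passing to $T'$ increases (5) by at least $p(t)(\sigma_ka_{k-1}-d_{k-1}-o(1))$. This is positive because $\sigma_k>c_{k-1}$, which contradicts optimality. ∎

### The last layer

We claim that every successor $T$ of $T_{K-1}$ satisfies

$$I(T;Y)\le\frac{c_{K-1}+o(1)}{n}\,I(X;T). \tag{8}$$

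Let $p$ be the law of $X$. Let $q$ be its posterior given a value of $T$, and let $q_Y$ be the corresponding label distribution. It suffices to prove $D[q_Y\|\pi]\le n^{-1}(c_{K-1}+o(1))D[q\|p]$.

By the lemma, $q(X\le K-2)\le\delta_n$ for some $\delta_n\to0$. Put $u=q(X<K)$. Bounding the KL divergence by the $\chi^2$ divergence gives

$$D[q_Y\|\pi]\le e^{\Lambda}\|q-p\|_1^2\le4e^{\Lambda}\Big(\sum_{j<K}|q_j-p_j|\Big)^2. \tag{9}$$

*Case $u\le n^{-2}$.* Use the Cauchy–Schwarz inequality and $\sum_j(\sqrt{q_j}-\sqrt{p_j})^2\le D[q\|p]$. The squared sum in (9) is then at most $2(u+\bar\mu)D[q\|p]=O(n^{-2})D[q\|p]$, which is enough.

*Case $u>n^{-2}$.* By data processing,

$$D[q\|p]\ge u\log(u/\bar\mu)-u=(1-o(1))\,u\,n\,a_{K-1}.$$

If $u\le\sqrt{\delta_n}$, then (9) gives $D[q_Y\|\pi]=O(u^2)=o(u)$. Otherwise convexity gives

$$D[q_Y\|\pi]\le u\,d_{K-1}+O(\delta_n)+O(\bar\mu^2)=u\big(d_{K-1}+o(1)\big).$$

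Since $d_{K-1}/a_{K-1}=c_{K-1}$, this proves (8).

Now consider the representation $W=\mathbf 1\{X=0\}$. It has $I(W;Y)\ge\mu_0D[P_0\|\pi]$, and its complexity is $R:=H(W)\le\mu_0(1+n\Sigma)$. By concavity,

$$F(r)\ge\frac{r\,D[P_0\|\pi]}{1+n\Sigma}\qquad(0\le r\le R). \tag{10}$$

Let $T_K$ attain $F_{T_{K-1}}(R)$. The resulting chain is layer-wise optimal. By the lemma, $T_{K-1}$ has values of both types $K-1$ and $K$, so $I(T_{K-1};Y)>0$. Hence $F_{T_{K-1}}(R)>0$ and $0<I(X;T_K)\le R$. By (8) and (10), the efficiency is at most $(1+\varepsilon+o(1))\Sigma/D[P_0\|\pi]$. ∎

## Appendix C - Proof of Theorem 2

### The upper bound $1/K$

Take $v\ne0$ with $\sum_yv(y)=0$, and put $P_k=\pi+\delta(1-k/K)v$. Write $\kappa=\frac12\sum_yv(y)^2/\pi(y)$. As $\delta\to0$, each step costs $\kappa\delta^2/K^2+O(\delta^3)$, while $D[P_0\|\pi]=\kappa\delta^2+O(\delta^3)$. Hence $\rho_K(\pi)\le1/K$.

### Two balanced classes

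Let $P^a$ be the law on $\{-1,1\}$ with mean $a$, and put

$$h(a)=D[P^a\|P^0]=\sum_{i\ge1}\frac{a^{2i}}{2i(2i-1)}.$$

The function $\nu=\sqrt h$ is convex, since it is the Euclidean norm of a sequence of non-negative convex functions. For $|b|<1$ we have $D[P^a\|P^b]=h(a)-h(b)-h'(b)(a-b)$. Therefore, for $0<|b|<1$,

$$D[P^a\|P^b]-(\nu(a)-\nu(b))^2=2\nu(b)\big(\nu(a)-\nu(b)-\nu'(b)(a-b)\big)\ge0.$$

The inequality $D[P^a\|P^b]\ge(\nu(a)-\nu(b))^2$ is immediate when $b\in\{0,\pm1\}$. Summing it along a path and applying Cauchy–Schwarz gives $D_K[P^a\|P^0]\ge h(a)/K$. This proves (ii).

### A general lower bound

Let $\phi_j$ be the $j$-fold iterate of $\phi(x)=e^x-1$, so that $\phi_j(\psi_j(x))=x$ for $x\ge0$. Define

$$f_K(r)=\sup_{g\in\mathbb R}\big(gr-\phi_K(g)\big),\qquad r\ge0.$$

This is the Cramér transform of the $K$-th generation of a critical Poisson branching process. In particular $f_1(r)=r\log r-r+1$.

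For any function $g$ on the labels,

$$D[P\|Q]\ge\mathbb E_P\,g-\log\mathbb E_Q\,e^g\ge\mathbb E_P\,g-\mathbb E_Q\,\phi(g).$$

Apply this to step $k$ of a path, with the function $\phi_{k-1}(g)$. The sum telescopes. Optimizing each $g(y)$ separately gives

$$D_K[P\|\pi]\ge\sum_y\pi(y)\,f_K\big(P(y)/\pi(y)\big). \tag{11}$$

The function $\log\phi_K'=\sum_{j<K}\phi_j$ is a convex increasing bijection of $\mathbb R$ that fixes $0$. Its inverse $\gamma$ is concave, so $\gamma(t)/t$ is non-increasing. Also $f_K(1)=0$ and $f_K'(r)=\gamma(\log r)$.

Thus $f_K(r)/f_1(r)$ is the average of $\gamma(\log x)/\log x$ over the interval between $1$ and $r$, with weight $|\log x|$. This ratio is non-increasing in $r$, and by convexity of $f_K$ this extends to $r=0$. All the ratios $P(y)/\pi(y)$ are at most $L:=e^\Lambda$, and $D[P\|\pi]=\sum_y\pi(y)f_1(P(y)/\pi(y))$. So (11) yields

$$\rho_K(\pi)\ge f_K(L)/f_1(L). \tag{12}$$

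From $\log(1+x)\ge2x/(2+x)$ we get

$$1/\psi_j(x)\le1/x+j/2\qquad(x>0). \tag{13}$$

Take $g=\psi_K(t)$ with $t=2(\sqrt L-1)/K$. Then $g\ge t/\sqrt L$ by (13), and

$$f_K(L)\ge Lg-t\ge\frac2K(\sqrt L-1)^2. \tag{14}$$

Finally, $f_1(L)\le(2+\Lambda)(\sqrt L-1)^2$. With $z=\sqrt L$, this inequality reads $2(2z-1)\log z\le(3z-1)(z-1)$, which follows from $\log z\le(z^2-1)/(2z)$. Together with (12) and (14), it completes (i).

### Asymptotics

Put $u=\psi_{K-1}(\Lambda)$ and let $\Lambda\to\infty$.

*Lower bound.* Since $f_1(L)\le L\Lambda$, it suffices by (12) to show that $f_K(L)\ge(1-o(1))Lu$.

Suppose $K\le\Lambda$. Then (13) gives $u\ge1/\Lambda$. Take $g=\psi_{K-1}(\Lambda-2\log\Lambda)$. Concavity of $\psi_{K-1}$ gives $g\ge(1-2\log\Lambda/\Lambda)u$. Also $\phi_K(g)\le L/\Lambda^2\le Lu/\Lambda$. Hence $Lg-\phi_K(g)\ge(1-o(1))Lu$.

Suppose $K>\Lambda$. Since $\psi(x)\le x/2$ for $x\ge3$, it takes $O(\log\Lambda)=o(K)$ iterations to bring $\Lambda$ below $3$. Moreover $j\psi_j(3)\to2$, because $\psi_j(3)\to0$ and $1/\psi(x)-1/x\to1/2$ as $x\to0$. Together with (13), this gives $u=(2+o(1))/K$. The claim now follows from (14).

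*Upper bound.* Choose $\lambda_1>0$ so that the sequence $\lambda_{k+1}=\phi(\lambda_k)$ satisfies $\sum_{k=1}^K\lambda_k=\Lambda-\log\Lambda$. Then $\lambda_K\le\Lambda$, so $\lambda_1\le u$. Put $q_0=1/\Lambda$ and $q_k=q_{k-1}e^{-\lambda_k}$, so that $q_K=e^{-\Lambda}$.

Let $P_k$ give probability $q_k$ to a fixed rarest label, and divide the rest among the other labels in proportion to $\pi$. Then $P_K=\pi$. Since $q_{k-1}-q_k=q_k\lambda_{k+1}$,

$$D[P_{k-1}\|P_k]=\int_{q_k}^{q_{k-1}}\frac{q_{k-1}-x}{x(1-x)}\,dx\le\frac{q_{k-1}\lambda_k-q_k\lambda_{k+1}}{1-q_0}.$$

The total cost is at most $q_0u/(1-q_0)$. On the other hand, $D[P_0\|\pi]\ge q_0(\Lambda-\log\Lambda-1)$. The ratio is at most $(1+o(1))u/\Lambda$, uniformly in $K$. This proves (iii). ∎

## Appendix D - Proof of Theorem 3

We use Shearer's inequality in the following form. Let $V$ be a random vector, and let $J$ be a random set of its positions, independent of $(V,T)$. If each position lies in $J$ with probability at least $\lambda$, then

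$$H(V_J\mid T,J)\ge\lambda H(V\mid T). \tag{15}$$

If the entries of $V$ are independent and each of these probabilities equals $\lambda$, then $H(V_J|J)=\lambda H(V)$. Subtracting (15) gives

$$I(T;V_J\mid J)\le\lambda I(T;V). \tag{16}$$

### The task

Let $c=\lceil7/\varepsilon\rceil$, so that $8\le c\le8/\varepsilon$. For any integer $m\ge2$, put

$$M=cm,\qquad N=c^2m,\qquad n=NM.$$

Let $\Gamma$ be the group of all maps $\mathbb Z_M\to\mathbb Z_M$ under pointwise addition. A *block* is a uniform element of $\Gamma^n$, and its entropy is $\Delta=n\log|\Gamma|$.

The input consists of $2N$ independent blocks. The first $N$ are called $B_1,\dots,B_N$. The others form $Z=(Z_0,\dots,Z_{m-1})$, where each *message* $Z_i$ consists of $c^2$ blocks. Let $G_j\in\Gamma$ be the sum of the entries of $B_j$. The $G_j$ are independent uniform maps. Given $G_j$, any $n-1$ entries of $B_j$ are independent and uniform.

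The label has three parts. The random choices $U,J_0,\dots,J_N$ in them are independent of each other and of $X$.

1. The index $A=(G_N\circ\dots\circ G_1)(U)\bmod m$ and the message $Z_A$, where $U$ is uniform on $\mathbb Z_M$.
2. For each $1\le j\le N$, a uniform set $J_j$ of $\ell_j=N+j$ positions of $B_j$, with the entries at those positions.
3. A set $J_0$ containing each position of $Z$ independently with probability $3/M$, with the entries at those positions.

Each layer deletes one block. The blocks $B_1,\dots,B_N$ are deleted first, in this order. Then blocks of $Z$ are deleted until $c^2+1$ remain. The depth is $K=2N-c^2-1$, and (i) holds.

### The first $N$ layers are optimal

Let $k\le N$, and let $T$ be a successor of $T_{k-1}=(B_k,T_k)$.

Parts 2 and 3 of the label reveal each entry of $T_k$ with probability at least $(\ell_k+1)/n$. By (15),

$$I(T_k;Y\mid T)\ge\frac{\ell_k+1}{n}H(T_k\mid T). \tag{17}$$

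Next, put $\Xi=(U,B_1,\dots,B_{k-1},J_0,\dots,J_N)$. This variable is independent of $(T_{k-1},T)$. It determines the uniform point $U'=(G_{k-1}\circ\dots\circ G_1)(U)$. The label is a function of $T_k$, $\Xi$, $G_k(U')$ and $(B_k)_{J_k}$. Given $(T_k,\Xi)$, the entries $(B_k)_{J_k}$ are independent of $G_k$. The chain rule therefore gives

$$I(T;Y\mid T_k)\le I\big(T;G_k(U')\mid T_k,\Xi\big)+I\big(T;(B_k)_{J_k}\mid T_k,G_k,\Xi\big).$$

By (16), the first term is at most $I(T;G_k\mid T_k)/M$.

For the second term, generate $J_k$ by removing one uniform position and choosing $\ell_k$ of the others. The remaining $n-1$ entries are independent given $(T_k,G_k)$. So (16) bounds this term by $\frac{\ell_k}{n-1}I(T;B_k\mid T_k,G_k)$. Since $1/M\le\ell_k/(n-1)$, we obtain

$$I(T;Y\mid T_k)\le\frac{\ell_k}{n-1}I(T;B_k\mid T_k). \tag{18}$$

Because $\ell_k<n-1$, we can choose $s$ with $\frac{\ell_k}{n-1}<s<\frac{\ell_k+1}{n}$. By (17) and (18),

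$$\begin{aligned}
I(T;Y)-I(T_k;Y)&=I(T;Y\mid T_k)-I(T_k;Y\mid T)\\
&\le s\big(I(T;B_k\mid T_k)-H(T_k\mid T)\big)\\
&=s\big(I(X;T)-I(X;T_k)\big).
\end{aligned}$$

So $T_k$ is optimal among the successors of $T_{k-1}$.

### The remaining layers are optimal

We have $T_N=Z$. Let $J$ be the set of positions of $Z$ revealed by part 1 or part 3 of the label. Since $A$ is uniform, each position lies in $J$ with probability

$$\lambda=\frac1m+\Big(1-\frac1m\Big)\frac3M\le\frac{1+3/c}{m}.$$

Let $T$ be a successor of $Z$. The rest of the label, apart from the entries $Z_J$, is independent of $(Z,T)$ and determines $J$. By (16),

$$I(T;Y)=I(T;Z_J\mid J)\le\lambda I(T;Z)=\lambda I(X;T).$$

Equality holds whenever $T$ consists of the entries of $Z$ at a fixed set of positions. So all the later layers are optimal, and

$$I(X;T_K)=(c^2+1)\Delta,\qquad I(T_K;Y)=\lambda(c^2+1)\Delta.$$

### Comparison with a single step

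Let $A'=(G_N\circ\dots\circ G_1)(0)\bmod m$ and $W=(A',Z_{A'})$. Then $I(X;W)\le\log m+c^2\Delta\le I(X;T_K)$.

A uniform map sends two distinct points to the same point with probability $1/M$. Hence $\Pr(A\ne A')\le(1-1/M)^N\le e^{-c}\le1/c$, and

$$I(W;Y)\ge I(Z_{A'};Z_A\mid A,A')=\Pr(A=A')\,c^2\Delta\ge(c^2-c)\Delta.$$

Parts 2 and 3 of the label reveal each input entry with probability at most $3/M$. Therefore

$$I(X;Y)\le H(Y\mid J_0,\dots,J_N)\le\log m+c^2\Delta+\frac3M\,2N\Delta\le(c^2+6c+1)\Delta.$$

It follows that

$$\frac{F(I(X;T_K))}{I(X;Y)}\ge\frac{c^2-c}{c^2+6c+1}\ge1-\frac7c\ge1-\varepsilon,$$

which is (ii). Finally, $I(X;Y)\ge I(W;Y)$, $c\ge8$ and $K\le2c^2m$. These give

$$\frac{I(T_K;Y)}{I(X;Y)}\le\frac{1+3/c}{m}\cdot\frac{c^2+1}{c^2-c}\le\frac2m\le\frac{4c^2}{K}\le\frac{256}{\varepsilon^2K},$$

which is (iii). Letting $m$ grow makes $K$ arbitrarily large. ∎
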